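\documentclass[11pt]{article}
\usepackage{bm,amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\title{An Exact Threshold for Unsaturated Clustering in Logistic and Loglinear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\def\qed{\hfill$\diamondsuit$\medskip}
\def\pf{\noindent{\bf Proof.} }
\def\E{{\rm E}}
\def\A{{\cal A}}
\def\B{{\cal B}}
\def\F{{\cal F}}
\def\Z{{\cal Z}}
\def\X{{\bf X}}
\def\W{{\bf W}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\begin{document}
\maketitle

\begin{abstract}
In the unsaturated clustering problem, $N$ generalized linear models with $n_0$ independent observations each are grouped by $q$ of their coefficients, while the other coefficients vary freely between objects. The theory of generalized $k$-means for this problem lets $n_0$ go to infinity. We determine exactly how large $n_0$ must be. We assume bounded parameters, at most $K$ separated clusters of non-negligible sizes, a common nuisance design, and bounded, continuously distributed explanatory variables. Memberships and nuisance coefficients may depend on these variables in any way. For logistic models, and for loglinear models specified by one or two moments, we define an integer $M$ from the nuisance design. The number of clusters can be consistently selected if $M\ge 2K-1$, and the cluster coefficients can be estimated at rate $N^{-1/2}$ if $M\ge 2K$. Below these bounds, every method fails in the worst case. For binary responses with free intercepts, $M=\binom{n_0}{\lfloor n_0/2\rfloor}$, so that about $\log_2K$ observations per object are necessary and sufficient. For free intercepts, regular designs, and $n_0$ at least $q$ times the threshold, we also show that the critical separation for selecting the number of clusters is $n_0^{-1/2}N^{-1/(4K-4)}$.
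\end{abstract}

\section{Introduction}
\label{sec:introduction}

Generalized $k$-means extends clustering from points to statistical models. Zhang and Lin~\cite{zhang2020} developed it for generalized linear models (GLMs) in order to group the COVID-19 curves of the American states. Since states differ in size, their intercepts cannot be shared, and only the remaining coefficients were grouped. Zhang and Lin named this the {\it unsaturated clustering problem}, and observed that the mixture approach of~\cite{qin2006} does not cover it. The main questions are how many clusters there are and what their coefficients are. We ask how many observations per object are needed to answer them.

Let $N$ be the number of objects and $n_0$ the number of observations in each. The theory in~\cite{zhang2020}, like that for latent groups in panel data~\cite{bonhomme2015,liu2020,nishi2025,su2016}, lets $n_0\to\infty$ so that individual objects can be classified. With $n_0$ fixed, $k$-means estimates pseudo-true values~\cite{bonhomme2015,nishi2026}. Selection by BIC has a further difficulty. Consider normal regressions with one true cluster, a common design, one slope, and a known variance. Splitting the slope estimates at their mean lowers the deviance by about $2N/\pi$~\cite{hartigan1978}. Hence BIC, evaluated at the optimal partitions, overestimates the number of clusters if $\log n_0=o(N)$. We do not rely on the consistency statements in~\cite{zhang2020}.

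Much is known for fixed $n_0$ when there are no free object-specific coefficients. A mixture of $K$ binomial distributions needs $2K-1$ trials~\cite{teicher1963}. Extensions cover logistic regressions~\cite{follmann1991,grun2008}, repeated measurements~\cite{vandermeulen2019,wei2022}, and normal panels~\cite{florens2025}. Generic latent class models are identified by $2\lceil\log_2K\rceil+1$ binary responses~\cite{allman2009}. Mixtures of regressions with covariate-dependent weights are studied in~\cite{kitamura2018}. Much is also known when there are free coefficients but only one cluster. They can be eliminated in logistic models~\cite{andersen1970,chamberlain1980,dano2025} and in loglinear models~\cite{wooldridge1999}. The two features appear together in the mixed Rasch model~\cite{rost1990}, and in linear models, where deconvolution is available~\cite{arellano2012}. We are not aware of a necessary and sufficient condition for logistic or loglinear regression.

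The challenge is that each object carries two incidental parameters, namely its membership and its nuisance coefficients, and that both may depend on its explanatory variables. We find that the problem is governed by a single count. For binary responses, let $M$ be the largest number of response patterns that share one value of the sufficient statistic for the nuisance coefficients. Suppose that the parameters and designs are bounded, the explanatory variables are continuously distributed, and there are at most $K$ separated clusters, each holding a positive fraction of the objects. Theorem~\ref{thm:threshold} shows that the number of clusters can be selected if $M\ge 2K-1$, and that the coefficients can be estimated at rate $N^{-1/2}$ if $M\ge 2K$. If either inequality fails, there are two configurations that differ in the corresponding target but generate exactly the same distribution of the data.

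For example, with free intercepts, four binary observations support three clusters and ten support $126$. The same threshold holds for loglinear models with unrestricted dispersion, and a trinomial version holds for quasi-Poisson models with known dispersion. The binomial condition of~\cite{teicher1963} is the case $n_0=1$ without nuisance coefficients. The sufficient condition on the nuisance design in~\cite{dano2025} is the case $K=1$, for which we also obtain a converse.

Theorem~\ref{thm:separation} treats clusters that approach each other. For free intercepts, regular designs, and $n_0$ at least $q$ times the threshold, where $q$ is the number of clustered coefficients, it gives the optimal separation and estimation rates jointly in $N$ and $n_0$. The number of clusters can be found even when no object can be classified appreciably better than by chance. The exponents agree with those for ordinary finite mixtures~\cite{heinrich2018,wu2020}; see~\cite{nguyen2026} for recent work. What is new in this theorem is that the incidental parameters and the unknown response distributions cost only constants.

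Several of our tools are borrowed. Removing nuisance parameters by projection is the idea of functional differencing~\cite{bonhomme2012}. Counting zeros of exponential sums is classical, and interpolation and moment matching are used for mixtures in~\cite{heinrich2018,wu2020}.

Section~\ref{sec:method} defines the problem and our criteria. Section~\ref{sec:asymptotic} contains the theorems and their proofs. Section~\ref{sec:application} evaluates the threshold for common designs, and Section~\ref{sec:discussion} describes what remains open.

\section{Method}
\label{sec:method}

Section~\ref{subsec:problem} introduces the model and the integer $M$. Section~\ref{subsec:criteria} replaces the $k$-means objective by two criteria that do not classify any object. Section~\ref{subsec:specification} checks our conditions in five response models.

\subsection{Unsaturated Clustering in GLMs}
\label{subsec:problem}

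The responses $y_{ij}$, $1\le i\le N$, $1\le j\le n_0$, are independent. The objects are partitioned into clusters $C_1,\dots,C_k$, and the linear component is
\begin{equation}
\label{eq:model}
\eta_{ij}={\bm w}_j^\top{\bm\gamma}_i+{\bm x}_{ij}^\top{\bm\beta}_s,\qquad i\in C_s .
\end{equation}
Let $\W$ and $\X_i$ be the matrices with rows ${\bm w}_j^\top$ and ${\bm x}_{ij}^\top$. They are nonrandom and their rows are uniformly bounded. Free intercepts correspond to $\W={\bf 1}$, and the saturated problem to $\W={\bf 0}$. We assume ${\bm\gamma}_i\in\Gamma$ and ${\bm\beta}_s\in\Theta\subset\mathbb{R}^q$, where $\Gamma$ and $\Theta$ are known compact boxes with nonempty interiors. We write $\B=\{{\bm\beta}_1,\dots,{\bm\beta}_k\}$, and ${\bm\beta}_{(i)}={\bm\beta}_s$ for $i\in C_s$.

Fix $K$ and $0<\alpha\le4^{-K}$. The parameter space $\Omega(K,\Delta)$ consists of all configurations with
\[
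k\le K,\qquad |C_s|\ge\alpha N,\qquad \|{\bm\beta}_s-{\bm\beta}_{s'}\|\ge\Delta\quad(s\ne s').
\]
The upper bound on $\alpha$ is used only in the impossibility results. There is no other restriction on the partition or on the ${\bm\gamma}_i$. If the model specifies only some moments, then the distributions of the $y_{ij}$ are also part of the configuration.

We say that a response model has {\it order} $m$ if it satisfies the following two conditions.
\begin{itemize}
\item[(M1)] There are known functions $\psi_0,\dots,\psi_m$, a positive continuous function $h$, and a constant $V$, such that $\E\psi_d(y_{ij})=h(\eta_{ij})e^{d\eta_{ij}}$ and $\E\psi_d^2(y_{ij})\le V$ for $0\le d\le m$.
\item[(M2)] There is an $r>0$ such that, for every $\eta^0$ in the range of~\eqref{eq:model}, the model contains probability mass functions (PMFs) of the form $f(y|\eta)=h(\eta)\sum_{d=0}^mc_d(y;\eta^0)e^{d\eta}$ for $|\eta-\eta^0|\le r$.
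\end{itemize}
Our estimators use only (M1). Condition (M2) says that the model supplies no further information. We call $\{{\bm d}\in\{0,\dots,m\}^{n_0}:\W^\top{\bm d}={\bm t}\}$ the {\it fiber} of ${\bm t}$, and define
\begin{equation}
\label{eq:M}
M=\max_{\bm t}\#\{{\bm d}\in\{0,\dots,m\}^{n_0}:\W^\top{\bm d}={\bm t}\}.
\end{equation}
For $\W={\bf 1}$ and $n$ observations, we denote this number by $M_m(n)$. It is the largest coefficient of $(1+z+\dots+z^m)^n$.

We use one of two conditions on the designs.
\begin{itemize}
\item[(D1)] Both $n_0$ and $\W$ are fixed, and every weak limit point of the empirical distribution of $\X_1,\dots,\X_N$ has a Lebesgue density.
\item[(D2)] $\W={\bf 1}$, and $n_0$ may vary with $N$. After at most $\alpha N/2$ objects are discarded on the basis of their designs, each object has $J=4K+q-2$ disjoint blocks of observations. Each block consists of $n_1\ge c_1n_0$ disjoint pairs $(j,j')$, and the average of $({\bm x}_{ij}-{\bm x}_{ij'})({\bm x}_{ij}-{\bm x}_{ij'})^\top$ over these pairs has smallest eigenvalue at least $c_1$. Here $c_1>0$ is fixed.
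\end{itemize}

Suppose that the ${\bm x}_{ij}$ are drawn independently from a density with bounded support. Then (D1) holds almost surely for fixed $n_0$. If $n_0\ge2qJ$, then the design requirement in (D2) holds with probability tending to one. To see this, take $n_1=\lfloor n_0/(2J)\rfloor$. The smallest eigenvalue is almost surely positive for each $n_1\ge q$, and has a positive limit as $n_1\to\infty$. For small $c_1$, each object therefore fails with probability below $\alpha/4$.

\subsection{Selection Criteria}
\label{subsec:criteria}

Let $\A\subset\Theta$ be a nonempty candidate set of at most $K$ points. We construct statistics $T_\tau(\A)$ whose means are nonpositive when $\A=\B$, and measure the lack of fit of $\A$ by $D(\A)=\sup_\tau T_\tau(\A)$.

The first criterion, $D_1$, is for fixed $n_0$. Choose a subset $\F$ of one fiber, and put
\[
{\bm Y}_i=\Big(\prod_{j=1}^{n_0}\psi_{d_j}(y_{ij})\Big)_{{\bm d}\in\F},\qquad
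{\bm v}_\X({\bm b})=\big(e^{{\bm d}^\top\X{\bm b}}\big)_{{\bm d}\in\F},\qquad
{\bm p}_\X({\bm b})={{\bm v}_\X({\bm b})\over{\bf 1}^\top{\bm v}_\X({\bm b})}.
\]
We abbreviate ${\bm p}_{\X_i}$ to ${\bm p}_i$. Because $\W^\top{\bm d}$ is constant on $\F$, (M1) gives $\E{\bm Y}_i=\omega_i{\bm p}_i({\bm\beta}_{(i)})$, where the scalars $\omega_i$ are bounded above and away from zero. The nuisance coefficients enter only through $\omega_i$.

Let $\tau=({\bm a},\Z)$, where ${\bm a}\in\Theta$ and $\Z\subset\Theta$ has at most $2K-1$ points. Project ${\bm p}_i({\bm a})$ onto the span of $\{{\bm p}_i({\bm b}):{\bm b}\in\Z\}$. Let ${\bm r}_i$ be the residual scaled to unit length, or ${\bf 0}$ if the residual vanishes. Thus ${\bm r}_i^\top{\bm p}_i({\bm a})$ is the distance of ${\bm p}_i({\bm a})$ from this span. Define
\begin{equation}
\label{eq:T1}
T_\tau(\A)={1\over N}\sum_{i=1}^N\Big\{{\bm r}_i^\top{\bm Y}_i-({\bf 1}^\top{\bm Y}_i)\max_{{\bm b}\in\A}{\bm r}_i^\top{\bm p}_i({\bm b})\Big\}.
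\end{equation}
Its mean is
\begin{equation}
\label{eq:ET1}
\E T_\tau(\A)={1\over N}\sum_{i=1}^N\omega_i\Big\{{\bm r}_i^\top{\bm p}_i({\bm\beta}_{(i)})-\max_{{\bm b}\in\A}{\bm r}_i^\top{\bm p}_i({\bm b})\Big\}.
\end{equation}

The second criterion, $D_2$, is used under (D2) and is needed only for Theorem~\ref{thm:separation}. Put $\delta=n_0^{-1/2}$, and let $\Theta_\delta$ be a maximal $\delta$-separated subset of $\Theta$. Writing ${\bm z}={\bm x}_{ij}-{\bm x}_{ij'}$, define a score for block $l$ of object $i$ by
\[
{\bm U}_{il}({\bm b})={1\over n_1}\sum_{(j,j')\text{ in block }l}{\bm z}\big\{\psi_1(y_{ij})\psi_0(y_{ij'})-e^{{\bm z}^\top{\bm b}}\psi_0(y_{ij})\psi_1(y_{ij'})\big\}.
\]
The last $2K-1+q$ blocks give the weight $\varphi_i({\bm a})=\prod_{l=2K}^J\{1+\|{\bm U}_{il}({\bm a})\|^2/\delta^2\}^{-1/2}$, which suppresses objects far from ${\bm a}$. Now $\tau$ consists of a point ${\bm a}\in\Theta_\delta$, a list ${\bm b}_1,\dots,{\bm b}_L\in\Theta$ with $L\le2K-1$ that includes all points of $\A$, and unit vectors ${\bm u}_1,\dots,{\bm u}_L$. Summing over the retained objects, define
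\begin{equation}
\label{eq:T2}
T_\tau(\A)={1\over N}\sum_i\varphi_i({\bm a})\prod_{l=1}^L{{\bm u}_l^\top{\bm U}_{il}({\bm b}_l)\over\delta+\|{\bm b}_l-{\bm a}\|}.
\end{equation}

For either criterion and a tuning parameter $\kappa>0$, we select
\begin{equation}
\label{eq:selector}
\hat k=\min\Big\{k'\le K:\inf_{|\A|=k'}D(\A)\le\kappa/\sqrt N\Big\},
\end{equation}
with $\hat k=K$ if there is no such $k'$. We let $\hat\B$ minimize $D$ over sets of $\hat k$ points to within $1/N$. Both criteria are continuous in the points of $\A$, so $\hat\B$ can be chosen measurably.

\subsection{Specification}
\label{subsec:specification}

The logistic model for binomial data with $m$ trials has order $m$. Take $h(\eta)=(1+e^\eta)^{-m}$ and $\psi_d(y)=I(y=d)/\binom md$. The binomial PMF itself has the form in (M2).

The loglinear model with unrestricted dispersion assumes that $y_{ij}$ is a count with mean $\mu_{ij}=e^{\eta_{ij}}$. It has order $1$, with $h=1$, $\psi_0=1$, and $\psi_1(y)=y$. The quasi-Poisson model with known $\phi\ge1$ further assumes that the variance is $\phi\mu_{ij}$. It has order $2$, with $\psi_2(y)=y(y-\phi)$. As reference distributions, we use the Poisson in the former model, and the Poisson or negative binomial with the stated variance in the latter. We take $V$ larger than the supremum of $\E\psi_d^2(y)$ for the reference distributions over the range of~\eqref{eq:model}.

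To verify (M2) for these two models, start from the reference PMF at $\eta^0$, and add $\pi_y$ to its mass at $y=0,\dots,m$, where
\[
\sum_{y=0}^m\pi_y\psi_d(y)=e^{d\eta}-e^{d\eta^0},\qquad 0\le d\le m.
\]
The system is nonsingular because $\psi_d$ is a polynomial of degree $d$. Its solution is linear in $1,e^\eta,\dots,e^{m\eta}$ and is $O(|\eta-\eta^0|)$. The masses being changed are bounded away from zero, so the result is a PMF of the model for small $r$.

The Poisson loglinear model and the normal regression model with known variance $\sigma^2$ satisfy (M1) for every $m$. Take $h=1$, and $\psi_d(y)=y(y-1)\cdots(y-d+1)$ or $\psi_d(y)=e^{dy-d^2\sigma^2/2}$, respectively.

In all five models, $f(y|\eta^0+z)$ extends holomorphically to small complex $z$, and uniformly in $\eta^0$,
\begin{equation}
\label{eq:holomorphic}
\E_{\eta^0}\left|{f(y|\eta^0+z)\over f(y|\eta^0)}\right|^2\le1+C|z|^2.
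\end{equation}
In the first three models, this holds because $f(y|\eta^0+z)-f(y|\eta^0)$ is $O(|z|)$, sums to zero, and vanishes for $y>m$. In the last two, the left-hand side is $\exp(e^{\eta^0}|e^z-1|^2)$ or $\exp(|z|^2/\sigma^2)$.

\section{Asymptotic Properties}
\label{sec:asymptotic}

All limits are taken as $N\to\infty$ with $K$, $q$, and $\alpha$ fixed. Consistency, $O_P$, and $o_P$ are always uniform over $\Omega(K,\Delta)$. The positive constants $c$ and $C$ do not depend on $N$ or on the configuration. They do not depend on $n_0$ under (D2), and they depend on $\Delta$ only where $\Delta$ is fixed. We denote the Hausdorff distance by $d_H$, and put
\[
\bar D(\A)=\sup_\tau\E T_\tau(\A),\qquad \zeta=\sup_{\A,\tau}|T_\tau(\A)-\E T_\tau(\A)|.
\]

We use the following consequence of Rolle's theorem~\cite[Part V, Problem 75]{polya1976}.
\begin{itemize}
\item[(Z)] A nonzero real function $\sum_lP_l(\lambda)e^{\theta_l\lambda}$, with distinct real $\theta_l$ and polynomials $P_l$ satisfying $\sum_l(1+\deg P_l)\le n$, has at most $n-1$ real zeros.
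\end{itemize}

\begin{lem}
\label{lem:independence}
Let ${\bm b}_1,\dots,{\bm b}_n$ be distinct points and ${\bm u}_1,\dots,{\bm u}_{n'}$ be unit vectors, where $0\le n'\le n$ and $n+n'\le|\F|$. For almost every $\X$, the vectors ${\bm p}_\X({\bm b}_l)$, $l\le n$, and the directional derivatives $\partial_{{\bm u}_l}{\bm p}_\X({\bm b}_l)$, $l\le n'$, are linearly independent.
\end{lem}

\pf Replacing ${\bm p}$ by ${\bm v}$ does not change the span. The Gram determinant is real analytic in $\X\in\mathbb{R}^{n_0\times q}$, so it is enough to find one $\X$ at which it is nonzero. Take $\X={\bm\xi}{\bm u}^\top$. Choose ${\bm\xi}$ such that the numbers $\lambda_{\bm d}={\bm d}^\top{\bm\xi}$, ${\bm d}\in\F$, are distinct. Choose ${\bm u}$ such that the ${\bm u}^\top{\bm b}_l$ are distinct and the ${\bm u}^\top{\bm u}_l$ are nonzero. A linear relation says that
\[
\sum_{l\le n}c_le^{\lambda{\bm u}^\top{\bm b}_l}+\sum_{l\le n'}c_l'({\bm u}^\top{\bm u}_l)\lambda e^{\lambda{\bm u}^\top{\bm b}_l}
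\]
vanishes at every $\lambda_{\bm d}$. By (Z), all of its coefficients are zero. \qed

The next lemma shows that a cluster cannot be confined to uninformative designs.

\begin{lem}
\label{lem:average}
Assume (D1). Let $\sigma(\X,z)\ge0$ be continuous, with $z$ in a compact metric space. Suppose that, for each $z$, it is positive for almost every $\X$. Then $N^{-1}\sum_{i\in S}\sigma(\X_i,z)\ge c$ for all large $N$, all $z$, and all sets $S$ of at least $\alpha N$ objects.
\end{lem}

\pf Otherwise, the average tends to zero along some sequence $(N,S_N,z_N)$. Pass to a subsequence on which $z_N\to z$, the empirical distribution converges weakly to $\nu$, and its restriction to $i\in S_N$ converges weakly to $\nu'$. Then $\nu'\le\nu$, so $\nu'$ has a density, and its mass is at least $\alpha$. The average tends to $\int\sigma(\X,z)d\nu'>0$, which is a contradiction. \qed

\begin{lem}
\label{lem:deviation}
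Assume (M1). For $D_1$ with $n_0$ fixed, and for $D_2$ under (D2), we have $\bar D(\B)\le0$ and $\E\zeta\le C/\sqrt N$. Consequently, if $\inf_{|\A|<k}\bar D(\A)>2\kappa/\sqrt N$, then with probability at least $1-C/\kappa$,
\begin{equation}
\label{eq:basic}
\hat k=k\qquad\text{and}\qquad\bar D(\hat\B)\le2\zeta+1/N.
\end{equation}
\end{lem}

\pf Consider $D_1$. The inequality $\bar D_1(\B)\le0$ follows from~\eqref{eq:ET1}. The summands of~\eqref{eq:T1} are the values at $(\X_i,{\bm Y}_i)$ of a family of functions with finitely many real parameters. This family is defined by a first-order formula using arithmetic, order, and the exponential function. The real exponential field is o-minimal~\cite{wilkie1996}, and every definable family of sets in an o-minimal structure is a VC class~\cite{laskowski1992}. Thus the family is VC-subgraph, with envelope $(1+|\F|^{1/2})\|{\bm Y}\|$, and $\zeta$ is measurable. Symmetrization, followed by the VC entropy bound and chaining conditionally on the data~\cite[Theorem 2.6.7 and Corollary 2.2.8]{vaart1996}, gives
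\[
\E\zeta\le{C\over N}\E\Big(\sum_i\|{\bm Y}_i\|^2\Big)^{1/2}\le{C\over\sqrt N}.
\]
These steps need independence but not identical distributions.

Consider $D_2$. By (M1), the pair $(j,j')$ in ${\bm U}_{il}({\bm b})$ has mean
${\bm z}\,h(\eta_{ij})h(\eta_{ij'})e^{\eta_{ij'}}(e^{{\bm z}^\top{\bm\beta}_{(i)}}-e^{{\bm z}^\top{\bm b}})$.
The mean value theorem, (D2), and independence of the pairs give
\begin{equation}
\label{eq:score}
\E{\bm U}_{il}({\bm b})={\bf G}_{il}({\bm b})({\bm\beta}_{(i)}-{\bm b}),\qquad
\E\|{\bm U}_{il}({\bm b})-\E{\bm U}_{il}({\bm b})\|^2\le C\delta^2,
\end{equation}
where ${\bf G}_{il}({\bm b})$ is symmetric with eigenvalues in $[c,C]$. The factors in each summand of~\eqref{eq:T2} are independent. If $\A=\B$, one of them has mean zero, so $\bar D_2(\B)=0$.

Let $\rho_i({\bm a})=1+\|{\bm\beta}_{(i)}-{\bm a}\|/\delta$. By~\eqref{eq:score} and Chebyshev's inequality, $\|{\bm U}_{il}({\bm a})\|<\|\E{\bm U}_{il}({\bm a})\|/2$ has probability at most $C\rho_i({\bm a})^{-2}$. Hence $\E\{1+\|{\bm U}_{il}({\bm a})\|^2/\delta^2\}^{-1}\le C\rho_i({\bm a})^{-2}$, and
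\begin{equation}
\label{eq:weight}
\E\varphi_i^2({\bm a})\le C\rho_i({\bm a})^{-2(2K-1+q)}.
\end{equation}
Expand ${\bm U}_{il}({\bm b})=\sum_\nu{\bm U}_{il\nu}({\bm a})({\bm b}-{\bm a})^\nu$ over multi-indices $\nu$. For $\nu\ne0$, the $L^2$ norm of ${\bm U}_{il\nu}({\bm a})$ is at most $C^{|\nu|+1}/\nu!$. With $R=1+{\rm diam}(\Theta)$, put ${\bm\xi}_{il0}={\bm U}_{il}({\bm a})/\delta$ and ${\bm\xi}_{il\nu}=R^{|\nu|}{\bm U}_{il\nu}({\bm a})$ for $\nu\ne0$. The $L^2$ norm of ${\bm\xi}_{il\nu}$ is at most $g_\nu\rho_i({\bm a})$, for constants $g_\nu$ with $\sum_\nu g_\nu\le C$.

The $l$th factor in~\eqref{eq:T2} equals $\sum_\nu\theta_{l\nu}{\bm u}_l^\top{\bm\xi}_{il\nu}$, where the $\theta_{l\nu}\in[-1,1]$ are nonrandom and do not depend on $i$. Therefore
\[
\zeta\le\sum_{L\le2K-1}\ \sum_{\nu_1,\dots,\nu_L}\max_{{\bm a}\in\Theta_\delta}\|{\bf S}_{\nu_1\dots\nu_L}({\bm a})-\E{\bf S}_{\nu_1\dots\nu_L}({\bm a})\|,\qquad
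{\bf S}_{\nu_1\dots\nu_L}({\bm a})={1\over N}\sum_i\varphi_i({\bm a})\bigotimes_{l=1}^L{\bm\xi}_{il\nu_l}.
\]
Bound each squared maximum by the sum over ${\bm a}$. By independence and~\eqref{eq:weight}, its mean is at most $CN^{-2}\prod_lg_{\nu_l}^2\sum_i\sum_{\bm a}\rho_i({\bm a})^{-2q}$. At most $Cx^q$ points of $\Theta_\delta$ have $\rho_i({\bm a})\le x$, so the inner sum is bounded. Summing the square roots gives $\E\zeta\le C/\sqrt N$.

Finally, $\zeta\le\kappa/\sqrt N$ with probability at least $1-C/\kappa$. On this event, $D(\B)\le\zeta\le\kappa/\sqrt N$, while $\inf_{|\A|<k}D(\A)>\kappa/\sqrt N$. Thus $\hat k=k$ and $\bar D(\hat\B)\le D(\B)+1/N+\zeta\le2\zeta+1/N$. \qed

\begin{lem}
\label{lem:signal}
Assume (M1) and (D1), and fix $\Delta>0$. For all large $N$ and all configurations in $\Omega(K,\Delta)$, the following hold. If $|\F|\ge2K-1$ and $|\A|<k$, then $\bar D_1(\A)\ge c$. If $|\F|\ge2K$, $|\A|=k$, and $\A\ne\B$, then $\bar D_1(\A)\ge c\,d_H(\A,\B)$.
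\end{lem}

\pf Suppose that one of the claims fails. Along a sequence $N\to\infty$, there are configurations with coefficient sets $\B_N$, and candidates $\A_N$, such that $\limsup\bar D_1(\A_N)/\epsilon_N\le0$. Here $\epsilon_N=1$ for the first claim and $\epsilon_N=d_H(\A_N,\B_N)$ for the second. Pass to a subsequence on which the sizes of both sets are constant and their points converge. Call the limit sets $\A$ and $\B$. Points of $\A_N$ may merge, but $\B$ has $k$ distinct points.

First assume that some ${\bm\beta}_s\in\B$ is not in $\A$. This is always so for the first claim. In~\eqref{eq:ET1}, choose $\tau$ from the limit points, with ${\bm a}={\bm\beta}_s$ and $\Z=(\A\cup\B)\setminus\{{\bm\beta}_s\}$. Then ${\bm r}_i^\top{\bm p}_i({\bm b})=0$ on $\Z$, and ${\bm r}_i^\top{\bm p}_i({\bm\beta}_s)\ge\sigma(\X_i)$, where $\sigma(\X)$ is the smallest singular value of the matrix with columns ${\bm p}_\X({\bm b})$, ${\bm b}\in\A\cup\B$. Since the ${\bm p}_i$ are uniformly Lipschitz and $\|{\bm r}_i\|\le1$,
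\[
\bar D_1(\A_N)\ge{c\over N}\sum_{i\in C_s}\sigma(\X_i)-o(1).
\]
As $|\A\cup\B|\le|\F|$, Lemmas~\ref{lem:independence} and~\ref{lem:average} bound the right-hand side away from zero. This is a contradiction because $\epsilon_N$ is bounded.

Otherwise, we are in the second claim and $\A=\B$. Label the points so that ${\bm a}_{sN}\in\A_N$ and ${\bm\beta}_{sN}\in\B_N$ both tend to ${\bm\beta}_s$. Write ${\bm\beta}_{sN}={\bm a}_{sN}+\epsilon_{sN}{\bm u}_{sN}$ with $\epsilon_{sN}\ge0$ and unit vectors ${\bm u}_{sN}$. We may assume ${\bm u}_{sN}\to{\bm u}_s$ and $\epsilon_N=\max_s\epsilon_{sN}=\epsilon_{1N}$. Then
\[
{\bm p}_\X({\bm\beta}_{sN})={\bm p}_\X({\bm a}_{sN})+\epsilon_{sN}{\bm g}_{sN}(\X),\qquad
{\bm g}_{sN}(\X)=\int_0^1\partial_{{\bm u}_{sN}}{\bm p}_\X({\bm a}_{sN}+\theta\epsilon_{sN}{\bm u}_{sN})d\theta.
\]
Let $\sigma_N(\X)$ be the smallest singular value of the matrix with the $2k$ columns ${\bm p}_\X({\bm a}_{sN})$ and ${\bm g}_{sN}(\X)$. Choose ${\bm a}={\bm\beta}_{1N}$ and $\Z=(\A_N\cup\B_N)\setminus\{{\bm a}\}$, which contains $\A_N$. The vectors ${\bm p}_\X({\bm b})$, ${\bm b}\in\Z$, lie in the span of the columns other than ${\bm g}_{1N}$. Thus ${\bm r}_i^\top{\bm p}_i({\bm a})\ge\epsilon_N\sigma_N(\X_i)$, and~\eqref{eq:ET1} gives
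\[
\bar D_1(\A_N)/\epsilon_N\ge{c\over N}\sum_{i\in C_1}\sigma_N(\X_i).
\]
Uniformly over bounded $\X$, the columns converge to ${\bm p}_\X({\bm\beta}_s)$ and $\partial_{{\bm u}_s}{\bm p}_\X({\bm\beta}_s)$. Lemmas~\ref{lem:independence} and~\ref{lem:average} again give a contradiction. \qed

We turn to the converse. Two sets of clusters can be made to agree on one small fiber by choosing their weights, but different fibers need different weights. The next lemma uses the nuisance coefficients to produce all of these weights at once. Let ${\bm\gamma}^0$ and ${\bm\beta}^0$ be the centers of $\Gamma$ and $\Theta$, and fix a unit vector ${\bm u}$.

\begin{lem}
\label{lem:converse}
Consider a model of order $m$ with $n_0$ and $\W$ fixed, and fix $L\ge M$. Put ${\bm b}_l={\bm\beta}^0+l\epsilon{\bm u}$ for $0\le l\le L$. For all small $\epsilon>0$ and every design $\X$ within the assumed bound, there are two distributions of $({\bm\gamma},{\bm\beta})$, supported on $\Gamma\times\{{\bm b}_l:l\text{ even}\}$ and $\Gamma\times\{{\bm b}_l:l\text{ odd}\}$, that give the same marginal distribution of the response vector. The probability of ${\bm b}_l$ is $2^{1-L}\binom Ll+O(\epsilon)$, uniformly in $\X$.
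\end{lem}

\pf Apply (M2) to observation $j$ at $\eta_j^0={\bm w}_j^\top{\bm\gamma}^0+{\bm x}_j^\top{\bm\beta}^0$. Fix a small open box $\Gamma_0\subset\Gamma$ around ${\bm\gamma}^0$, so that $|\eta_j-\eta_j^0|\le r$ for ${\bm\gamma}\in\Gamma_0$ and small $\epsilon$. The joint PMF of the responses is
\begin{equation}
\label{eq:joint}
H({\bm\gamma},{\bm b}_l)\sum_{{\bm d}\in\{0,\dots,m\}^{n_0}}c_{\bm d}({\bm y})\exp({\bm d}^\top\W{\bm\gamma}+{\bm d}^\top\X{\bm b}_l),
\end{equation}
where $H=\prod_jh(\eta_j)$, and $c_{\bm d}({\bm y})$ does not depend on $({\bm\gamma},l)$.

For each nonempty fiber ${\bm t}$, list the distinct values of ${\bm d}^\top\X{\bm u}$ on it. Since $M\le L$, we can pad the list with zeros to obtain $\lambda_{{\bm t}1},\dots,\lambda_{{\bm t}L}$. Define $a_l({\bm t})$ by
\begin{equation}
\label{eq:polynomial}
\prod_{j=1}^L(e^{\epsilon\lambda_{{\bm t}j}}-z)=\sum_{l=0}^L(-1)^la_l({\bm t})z^l.
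\end{equation}
Then $a_l({\bm t})=\binom Ll+O(\epsilon)$ uniformly in $\X$.

The finitely many functions $e^{{\bm t}^\top{\bm\gamma}}$ are linearly independent on $\Gamma_0$. Their span therefore contains functions $\vartheta_{\bm t}$ with $\int_{\Gamma_0}\vartheta_{\bm t}({\bm\gamma})e^{{\bm t}'^\top{\bm\gamma}}d{\bm\gamma}=I({\bm t}={\bm t}')$. Put $Q({\bm t})=\int_{\Gamma_0}e^{{\bm t}^\top{\bm\gamma}}d{\bm\gamma}$ and
\[
g_l({\bm\gamma})=\binom Ll+\sum_{\bm t}\Big\{a_l({\bm t})-\binom Ll\Big\}Q({\bm t})\vartheta_{\bm t}({\bm\gamma}).
\]
We have $g_l=\binom Ll+O(\epsilon)>0$ on $\Gamma_0$ and $\int_{\Gamma_0}g_l({\bm\gamma})e^{{\bm t}^\top{\bm\gamma}}d{\bm\gamma}=a_l({\bm t})Q({\bm t})$. For ${\bm d}$ in the fiber of ${\bm t}$, \eqref{eq:polynomial} gives
\[
\sum_{l=0}^L(-1)^l\int_{\Gamma_0}g_l({\bm\gamma})e^{{\bm d}^\top\W{\bm\gamma}+{\bm d}^\top\X{\bm b}_l}d{\bm\gamma}
=Q({\bm t})e^{{\bm d}^\top\X{\bm\beta}^0}\sum_{l=0}^L(-1)^la_l({\bm t})\big(e^{\epsilon{\bm d}^\top\X{\bm u}}\big)^l=0.
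\]
Give $\Gamma_0\times\{{\bm b}_l\}$ the density $g_l({\bm\gamma})/H({\bm\gamma},{\bm b}_l)$. By the last display, the even and odd parts of this measure integrate~\eqref{eq:joint} to the same function of ${\bm y}$. Summing over ${\bm y}$ shows that their total masses are equal, so the equality survives normalization. The mass at ${\bm b}_l$ is $\{\binom Ll+O(\epsilon)\}\int_{\Gamma_0}H({\bm\gamma},{\bm\beta}^0)^{-1}d{\bm\gamma}$, which gives the stated probabilities. \qed

\begin{thm}
\label{thm:threshold}
Consider a model of order $m$. Fix $n_0$, $\W$, and $\Delta>0$, and let $M$ be given by~\eqref{eq:M}.
\begin{itemize}
\item[(i)] Assume (D1). Use $D_1$ with $\F$ a largest fiber, $\kappa\to\infty$, and $\kappa=o(\sqrt N)$. If $M\ge2K-1$, then $\hat k$ is consistent. If $M\ge2K$, then also $d_H(\hat\B,\B)=O_P(N^{-1/2})$. This part does not need (M2).
\item[(ii)] There is an $\epsilon>0$, not depending on $\Delta$, such that the following hold whenever $\Delta\le2\epsilon$, with or without (D1). For all estimators $\tilde k$ and $\tilde\B$,
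\begin{align*}
\liminf_{N\to\infty}\sup_{\Omega(K,\Delta)}P(\tilde k\ne k)&\ge1/2\qquad\text{if }M<2K-1,\\
\liminf_{N\to\infty}\sup_{\Omega(K,\Delta)}P\{d_H(\tilde\B,\B)\ge\epsilon/2\}&\ge1/2\qquad\text{if }M<2K.
\end{align*}
\end{itemize}
\end{thm}

\pf By the first claim of Lemma~\ref{lem:signal} and by Lemma~\ref{lem:deviation}, \eqref{eq:basic} holds with probability tending to one. If $M\ge2K$, the second claim gives $c\,d_H(\hat\B,\B)\le2\zeta+1/N=O_P(N^{-1/2})$ on this event. This proves (i).

For (ii), apply Lemma~\ref{lem:converse} with $L=2K-2$ in the first case and $L=2K-1$ in the second. Define two priors by drawing $({\bm\gamma}_i,{\bm\beta}_{(i)})$ independently over $i$, either all from the even distributions or all from the odd distributions associated with $\X_i$. The entire data set has the same distribution under both priors. For small $\epsilon$, every available ${\bm b}_l$ has probability at least $2\cdot4^{-K}\ge2\alpha$. With probability tending to one, each therefore receives at least $\alpha N$ objects, and the configuration lies in $\Omega(K,\Delta)$.

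If $L=2K-2$, the priors have $K$ and $K-1$ clusters. If $L=2K-1$, their coefficient sets are at Hausdorff distance $\epsilon$. In either case, no value of the estimator is successful under both priors. The two failure probabilities thus sum to at least $1-o(1)$. \qed

\begin{cor}
\label{cor:logarithm}
For a model of order $1$ with free intercepts, the condition $M\ge2K$ reads
\[
\binom{n_0}{\lfloor n_0/2\rfloor}\ge2K,
\]
and the smallest such $n_0$ is $\log_2K+{1\over2}\log_2\log_2K+O(1)$ as $K\to\infty$. For a model of order $m$ with free polynomial trends ${\bm w}_j=(1,j,\dots,j^p)^\top$ of fixed degree, the smallest $n_0$ with $M\ge2K$ is $\{1+o(1)\}\log_{m+1}K$.
\end{cor}

\pf The first statement follows from Stirling's formula. For the second, the $(m+1)^{n_0}$ vectors ${\bm d}$ fall into at most $(1+mn_0^{p+1})^{p+1}$ fibers. Hence $\log_{m+1}M=n_0-O(\log n_0)$. \qed

\begin{cor}
\label{cor:common}
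Suppose that $q=1$ and all objects have the same design $\X$. Let $M_\X$ be the largest number of distinct values of ${\bm d}^\top\X$ on a fiber, and let $\F$ contain one ${\bm d}$ of that fiber for each value. Then Theorem~\ref{thm:threshold} holds without (D1) and with $M_\X$ in place of $M$.
\end{cor}

\pf The proof of Lemma~\ref{lem:independence} gives linear independence at this $\X$. The averages of the limiting singular values in the proof of Lemma~\ref{lem:signal} are then bounded below without Lemma~\ref{lem:average}. The proof of Lemma~\ref{lem:converse} needs only $L\ge M_\X$. \qed

We now let $\Delta$ vary with $N$ and take $\W={\bf 1}$. We consider two settings.
\begin{itemize}
\item[(a)] (D1) holds and $M_m(\lfloor n_0/q\rfloor)\ge2K$. We form $q$ disjoint groups of $\lfloor n_0/q\rfloor$ observations. We use $D_1$, with $\F$ the set of ${\bm d}$ whose restriction to each group lies in a fixed largest fiber for that group, and whose other entries are zero.
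\item[(b)] (D2) holds, and we use $D_2$.
\end{itemize}
When $q=1$, setting (a) is exactly the condition $M\ge2K$ of Theorem~\ref{thm:threshold}.

\begin{lem}
\label{lem:product}
Assume (M1) and setting (a) or (b). Let $|\A|\le K$, ${\bm\beta}_s\notin\A$, and $\Z=(\A\cup\B)\setminus\{{\bm\beta}_s\}$. For all $N$ beyond a bound that does not depend on $\Delta$, $\A$, or the configuration,
\[
\bar D(\A)\ge c\prod_{{\bm b}\in\Z}\min(1,\sqrt{n_0}\|{\bm\beta}_s-{\bm b}\|).
\]
\end{lem}

\pf Write $\Z=\{{\bm b}_1,\dots,{\bm b}_L\}$ with $L\le2K-1$. Put ${\bm b}_0={\bm\beta}_s$ and ${\bm u}_l=({\bm b}_0-{\bm b}_l)/\|{\bm b}_0-{\bm b}_l\|$.

In setting (b), use these points and directions in~\eqref{eq:T2}, with ${\bm a}\in\Theta_\delta$ within $\delta$ of ${\bm\beta}_s$. Objects outside $C_s$ contribute mean zero. For each of the at least $\alpha N/2$ retained objects in $C_s$, Jensen's inequality and~\eqref{eq:score} give $\E\varphi_i({\bm a})\ge c$. The $l$th factor has mean at least $c\|{\bm b}_0-{\bm b}_l\|/(2\delta+\|{\bm b}_0-{\bm b}_l\|)$. This proves the claim.

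In setting (a), consider any $z=({\bm b}_0,\dots,{\bm b}_L)\in\Theta^{L+1}$, with repetitions allowed. For $1\le j\le q$, let ${\cal E}_j$ be the solution space of $\prod_{l=0}^L(d/d\lambda-b_{lj})g=0$, where $b_{lj}$ is the $j$th coordinate of ${\bm b}_l$. Let ${\cal E}={\cal E}_1\otimes\dots\otimes{\cal E}_q$, a space of functions of ${\bm\lambda}\in\mathbb{R}^q$. It contains every $e^{{\bm b}_l^\top{\bm\lambda}}$. A function $g\in{\cal E}$ is determined by the derivatives $\partial^\nu g({\bf 0})$, $\nu\in\{0,\dots,L\}^q$, and we let $|g|$ be their Euclidean norm. The basis of ${\cal E}$ dual to these derivatives is analytic in ${\bm\lambda}$ and jointly continuous in $({\bm\lambda},z)$. Hence
\[
\sigma(\X,z)=\min_{g\in{\cal E},\,|g|=1}\big\|\big(g(\X^\top{\bm d})\big)_{{\bm d}\in\F}\big\|
\]
is continuous.

Take a design whose rows in group $j$ are generic multiples of the $j$th coordinate vector. The points $\X^\top{\bm d}$ then form a grid with at least $2K\ge L+1$ values on each axis. By (Z), evaluation on this grid is a tensor product of injective maps, so $\sigma(\X,z)>0$. Analyticity of the Gram determinant shows that, for each $z$, $\sigma(\X,z)>0$ for almost every $\X$.

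For any real $c_1,\dots,c_L$, let $g({\bm\lambda})=e^{{\bm b}_0^\top{\bm\lambda}}-\sum_{l\ge1}c_le^{{\bm b}_l^\top{\bm\lambda}}$. The operator $\prod_{l=1}^L({\bm u}_l^\top\nabla-{\bm u}_l^\top{\bm b}_l)$ has order $L$ and bounded coefficients, and it annihilates every term of $g$ except the first. Evaluating at ${\bf 0}$ gives $\prod_{l\ge1}\|{\bm b}_0-{\bm b}_l\|\le C|g|$. Therefore
\[
\Big\|{\bm v}_\X({\bm b}_0)-\sum_{l\ge1}c_l{\bm v}_\X({\bm b}_l)\Big\|\ge\sigma(\X,z)|g|\ge c\,\sigma(\X,z)\prod_{l\ge1}\|{\bm b}_0-{\bm b}_l\|.
\]
Since ${\bf 1}^\top{\bm v}_\X({\bm b}_0)$ is bounded, the same lower bound at $\X_i$ holds for ${\bm r}_i^\top{\bm p}_i({\bm\beta}_s)$ when $\tau=({\bm\beta}_s,\Z)$. The claim follows from~\eqref{eq:ET1} and Lemma~\ref{lem:average}, because $n_0$ is fixed. \qed

\begin{lem}
\label{lem:chisquare}
Consider one object in any of the five models, and fix $L\ge1$. Let $f_\theta$ be its joint density at $({\bm\gamma}^0,{\bm\beta}^0+\theta{\bm u})$, formed from the families in~\eqref{eq:holomorphic}. Let $0=\theta_0<\dots<\theta_L\le c_0\delta$, where $\delta=n_0^{-1/2}$ and $c_0$ is a small constant. Put $\pi_l=\prod_{l'\ne l}|\theta_l-\theta_{l'}|^{-1}$. The sums of $\pi_l$ over even and over odd $l$ have a common value $S$, and the corresponding mixtures of the $f_{\theta_l}$ with weights $\pi_l/S$ satisfy
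\[
\chi^2(f_{\rm odd},f_{\rm even})\le Cn_0^L/(S\pi_0).
\]
\end{lem}

\pf The divided difference of a function $g$ at these nodes is $\sum_l(-1)^{L-l}\pi_lg(\theta_l)$. It vanishes for constant $g$, so the two sums agree. By Cauchy's formula,
\[
S(f_{\rm even}-f_{\rm odd})={(-1)^L\over2\pi{\rm i}}\oint_{|\theta|=2c_0\delta}{f_\theta\,d\theta\over\prod_{l=0}^L(\theta-\theta_l)}.
\]
On the contour, \eqref{eq:holomorphic} gives $\int|f_\theta|^2/f_0\le(1+C\delta^2)^{n_0}\le C$. Minkowski's inequality yields $\int(f_{\rm even}-f_{\rm odd})^2/f_0\le C\delta^{-2L}/S^2$. It remains to use $f_{\rm even}\ge(\pi_0/S)f_0$. \qed

\begin{thm}
\label{thm:separation}
Consider any of the five models in Section~\ref{subsec:specification}, with free intercepts and $K\ge2$, in setting (a) or (b). Put $\Lambda=\min(1,\sqrt{n_0}\Delta)$ and $r_N=(Nn_0)^{-1/2}\Lambda^{-(2K-2)}$.
\begin{itemize}
\item[(i)] A consistent estimator of $k$ exists if and only if $N\Lambda^{4K-4}\to\infty$. In that case, $\hat k$ is consistent whenever $\kappa\to\infty$ and $\kappa^2=o(N\Lambda^{4K-4})$.
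\item[(ii)] An estimator of $\B$ with Hausdorff error $o_P(\Delta)$ exists if and only if $N\Lambda^{4K-2}\to\infty$. In that case, with $\kappa$ as in (i), $d_H(\hat\B,\B)=O_P(r_N)$, and no estimator has error $o_P(r_N)$.
\end{itemize}
\end{thm}

\pf We first prove the upper bounds. If $|\A|<k$, then some ${\bm\beta}_s$ is at distance at least $\Delta/2$ from $\A$. The product in Lemma~\ref{lem:product} has at most $2K-2$ factors, each at least $\Lambda/2$. Thus $\bar D(\A)\ge c\Lambda^{2K-2}$, and~\eqref{eq:basic} holds with probability tending to one.

Let $|\A|=k$ and $\A\ne\B$. If some ${\bm\beta}_s$ is at distance at least $\Delta/2$ from $\A$, the same argument gives $\bar D(\A)\ge c\Lambda^{2K-1}$. Otherwise, the points of $\A$ and $\B$ are matched in pairs at distances below $\Delta/2$. Apply Lemma~\ref{lem:product} to the ${\bm\beta}_s$ in the most distant pair. One factor is $\min\{1,\sqrt{n_0}d_H(\A,\B)\}$, and the others are at least $\Lambda/2$. In both cases,
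\[
\bar D(\A)\ge c\Lambda^{2K-2}\min\{\Lambda,\sqrt{n_0}d_H(\A,\B)\}.
\]
By~\eqref{eq:basic}, the minimum is $O_P(\sqrt{n_0}r_N)$ at $\A=\hat\B$. If $N\Lambda^{4K-2}\to\infty$, then $\sqrt{n_0}r_N=o(\Lambda)$. Hence $d_H(\hat\B,\B)=O_P(r_N)$ and $r_N=o(\Delta)$.

For the lower bounds, set every ${\bm\gamma}_i={\bm\gamma}^0$ and draw the memberships independently with the even or the odd weights of Lemma~\ref{lem:chisquare}. Suppose that the bound in that lemma is $O(1/N)$. Then the $\chi^2$ divergence between the two distributions of the data is bounded. The two errors of any test sum to at least $1/\{2(1+\chi^2)\}\ge c$~\cite[Section 2.4]{tsybakov2009}. In each choice of nodes below, nodes of the same parity are at least $\Delta$ apart, and the weights are at least $4^{1-K}-o(1)\ge2\alpha$. Both priors therefore lie in $\Omega(K,\Delta)$, with all clusters present, with probability tending to one.

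Let $L=2K-2$ or $L=2K-1$, and suppose that $N\Lambda^{2L}$ is bounded along a subsequence. Then $\Lambda=\sqrt{n_0}\Delta\to0$ along it. Take $\theta_l=l\Delta/2$. The weights are $2^{1-L}\binom Ll$, and the bound in Lemma~\ref{lem:chisquare} is $C\Lambda^{2L}=O(1/N)$. For $L=2K-2$, the priors have different numbers of clusters. For $L=2K-1$, their coefficient sets are at distance $\Delta/2$. This proves both necessity statements.

It remains to show that $r_N$ cannot be improved when $N\Lambda^{4K-2}\to\infty$. If $\Lambda\to0$ along a subsequence, take the $2K$ nodes $s\Delta$ and $s\Delta+r_N$, $0\le s\le K-1$. Since $r_N=o(\Delta)$, the weights tend to $\binom{K-1}s^2/\binom{2K-2}{K-1}$, and both $S$ and $\pi_0$ have order $r_N^{-1}\Delta^{-(2K-2)}$. The bound is $Cn_0r_N^2\Lambda^{4K-4}=C/N$. If instead $\Lambda$ is bounded away from zero, take the two nodes $0$ and $r_N$, for which the bound is $Cn_0r_N^2=O(1/N)$. In both cases the coefficient sets are at distance $r_N$, so an error of $o_P(r_N)$ would give a consistent test. \qed

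Theorem~\ref{thm:separation}(i) places the critical separation at $n_0^{-1/2}N^{-1/(4K-4)}$. By Lemma~\ref{lem:chisquare} with $L=1$, classifying a single object already needs a separation of order $n_0^{-1/2}$. Once the separation has that order, $\hat\B$ attains the rate $(Nn_0)^{-1/2}$, as if the partition were known.

\section{Application}
\label{sec:application}

Table~\ref{tab:threshold} evaluates the threshold for free intercepts. Its first two rows follow from Theorem~\ref{thm:threshold}. The third follows from Corollary~\ref{cor:common} with the common time trend $x_{ij}=j$, which is the exponential growth model of~\cite{zhang2020}. Sums of $l$ distinct integers from $\{1,\dots,n_0\}$ take $l(n_0-l)+1$ values, so $M_\X=\lfloor n_0^2/4\rfloor+1$.

\begin{table}[ht]
\caption{\label{tab:threshold}Largest $K$ for which the coefficients of up to $K$ clusters can be consistently estimated at every fixed separation, with free intercepts.}
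\begin{center}
\begin{tabular}{llrrrrrrrr}\hline
 & & \multicolumn{8}{c}{$n_0$}\\\cline{3-10}
Model & Design & $2$ & $3$ & $4$ & $5$ & $6$ & $7$ & $8$ & $10$\\\hline
Order $1$ & (D1) & $1$ & $1$ & $3$ & $5$ & $10$ & $17$ & $35$ & $126$\\
Order $2$ & (D1) & $1$ & $3$ & $9$ & $25$ & $70$ & $196$ & $553$ & $4476$\\
Order $1$ & $x_{ij}=j$ & $1$ & $1$ & $2$ & $3$ & $5$ & $6$ & $8$ & $13$\\\hline
\end{tabular}
\end{center}
\end{table}

The table shows the cost of overdispersion. For exactly Poisson data under (D1), $n_0=2$ is enough for every $K$, because (M1) holds for all $m$ and $M_m(2)=m+1$. Six clusters, the number reported in~\cite{zhang2020}, need four observations if only the variance function is known. They need six if the dispersion is unrestricted.

The final model in~\cite{zhang2020} has the common design ${\bm x}_j=(\log t_j,t_j)^\top$. Suppose that the $t_j$ are equally spaced over a fixed compact interval of positive times. Pair $j$ with $j+\lfloor n_0/2\rfloor$, and assign the pairs to the $J$ blocks in rotation. The matrices in (D2) are Riemann sums with a positive definite limit. Thus Theorem~\ref{thm:separation} applies for large $n_0$, and no dispersion parameter has to be estimated. These statements concern large $N$. They neither confirm nor contradict the six clusters found with $N=51$.

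\section{Discussion}
\label{sec:discussion}

Under our conditions, the number of clusters that a logistic or loglinear model of finite order can support is half the size of the largest fiber of its nuisance design. With free intercepts and continuously distributed explanatory variables, this number grows exponentially in $n_0$. Long series are needed to classify the objects, but not to count the clusters or to estimate their coefficients.

The impossibility results are worst-case statements, and their proofs use nearby collinear clusters. Particular configurations may be identified from fewer observations. Our constants depend on $K$, so the theorems do not say how large $N$ must be when $K$ grows. We have not studied the computation or the finite-sample performance of~\eqref{eq:selector}.

Two questions remain open. For $q\ge2$ and $n_0$ between the threshold and $q$ times the threshold, we have the rate $N^{-1/2}$ at fixed separation, but not the critical separation. For a quasi-Poisson model with unknown bounded $\phi$, the threshold lies between those of orders $1$ and $2$, and we do not know its exact value.

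\end{document}
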